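\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,pifont,enumerate}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newtheorem{question}[equation]{Question}

\newcommand{\define}[1]{\emph{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\matr}{\mathbb{M}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\retro}{\mathscr{R}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\id}{\mathrm{id}}
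\newcommand{\op}{\mathrm{op}}
\newcommand{\Q}{\mathbf{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{Time-reversal symmetry with one prior:\\ rigidity of the Petz map on a single system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix one system, described by an arbitrary von Neumann algebra, and one faithful normal prior. We show that every bijection of the set of prior-preserving channels that reverses the order of composition is the Petz recovery map, conjugated by a prior-preserving automorphism or anti-automorphism. The fair classical bit is the only exception. We assume neither linearity nor continuity, and we use no ancilla, tensor product, or second prior. The Petz map itself is the only such reversal that is involutive and proper, where proper means that a channel followed by its reverse erases all information only if the channel does. These results follow from a Wigner-type theorem: for algebras of dimension at least three, the abstract semigroup of prior-preserving channels determines the algebra and the prior up to isomorphism or anti-isomorphism. The same method decides where reversals exist. For a finite-dimensional convex state space on which all affine maps are allowed, some prior has a proper involutive reversal exactly when the cone of states is self-dual, and a positive volume of priors have a reversal exactly when the cone comes from a Euclidean Jordan algebra. For channels with input and output dimensions at least two, the superchannels fixing a full-rank prior channel never have a reversal.
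\end{abstract}

\tableofcontents

\section{One system versus all systems}

The evolution of a closed system is reversed by inverting it. A noisy channel has no physical inverse, and no-go theorems show that the collection of all channels has no time-reversal symmetry of the usual kind~\cite{CGS17,CAZ21}. Parzygnat and Buscemi~\cite{PB23} observed that the symmetry returns when every channel comes with a prior. They listed seven axioms for retrodiction, showed that the Petz recovery map satisfies them, and asked whether any other rule does.

In finite dimensions, this question has been answered. Surace, Li, and Buscemi~\cite{SLB26} proved uniqueness for matrix algebras, and Ono and Umekawa~\cite{OU26} extended it to direct sums. The latter also showed that the same axioms force the systems of a probabilistic theory to be Euclidean Jordan algebras, and to be quantum under local tomography (see also~\cite{CwC26}). Karmakar and Parzygnat~\cite{KP26} verified the axioms for the Petz map on von Neumann algebras and conjectured uniqueness there.

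These characterizations concern a rule that is defined on many systems and all of their priors at once. Their proofs adjoin ancillas or classical registers, and they rely on an axiom that prescribes the answer for reversible or for classical channels. Time reversal in statistical mechanics has a much smaller domain. There is one system and one equilibrium state, and one reverses the channels that preserve this state~\cite{Cr08,FU10}. The results above do not apply to such a rule, which leaves the following questions.

\begin{itemize}
\item Is time reversal already determined by a single system and a single prior? Does the answer survive for infinitely many degrees of freedom?
\item Can the set of channels fixing an equilibrium state be enlarged without losing reversibility? This was asked in~\cite[Section~1]{PB23}.
\item Which state spaces, quantum or not, have a time reversal at a given prior?
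\end{itemize}

We answer the first two questions for all von Neumann algebras, and the third in finite dimensions. Let $S$ be the set of channels from a system to itself that preserve a faithful prior. Let $\mD\in S$ be the channel that discards its input and prepares the prior. We consider the following conditions on a map $\retro:S\to S$.
\begin{enumerate}
\item $\retro$ is \emph{compositional}, i.e., $\retro(\mF\circ\mE)=\retro(\mE)\circ\retro(\mF)$.
\item $\retro$ is \emph{bijective}.
\item $\retro$ is \emph{involutive}, i.e., $\retro(\retro(\mE))=\mE$.
\item $\retro$ is \emph{proper}, i.e., $\retro(\mE)\circ\mE=\mD$ only if $\mE=\mD$.
\end{enumerate}
Each of these deserves a comment.
\begin{enumerate}
\item This is one of the axioms of~\cite{PB23}, restricted to one system and one prior. It does not refer to mixtures or limits of channels.
\item We call a compositional bijection a \emph{reversal}. In finite dimensions, bijectivity follows from a very weak non-degeneracy condition (Theorem~\ref{thm:blind}).
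\item This is a second axiom of~\cite{PB23}, and it implies bijectivity. We never assume their tensorial, inverting, or normalizing axioms.
\item This condition is not in~\cite{PB23}. It says that if a channel transmits some information, then retrodiction does not throw all of it away. The name is borrowed from the theory of $*$-rings.
\end{enumerate}

Our main result is Theorem~\ref{thm:main}. For a von Neumann algebra of dimension at least three with a faithful normal prior, every isomorphism between the abstract semigroup $S$ and another semigroup of this kind comes from an isomorphism or anti-isomorphism of the algebras. Consequently, every reversal is the Petz map up to such a symmetry. The symmetry cannot be omitted, since each one does give a reversal. Adding conditions 3 and 4 leaves exactly the Petz map (Theorem~\ref{thm:exact}). We also determine all self-equivalences and self-dualities of the category of faithful normal states (Corollary~\ref{cor:category}). The second question has a short answer: no semigroup of channels strictly larger than $S$ has a reversal (Proposition~\ref{prop:prior}). Since tensoriality plays no role here, we make no claim about the conjecture of~\cite{KP26}.

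For a finite-dimensional convex state space with all affine maps allowed, Theorem~\ref{thm:selfdual} shows that conditions 1--4 can be met at \emph{some} prior if and only if the cone of states is self-dual. Sufficient conditions for self-duality were known~\cite{MU12,Wi11}, as was the relation between dagger compact structures and weak self-duality~\cite{BDW13}. An operational meaning for self-duality by itself was described as missing in~\cite{BUW23}. Theorem~\ref{thm:jordan} shows that conditions 1 and 2 can be met on a \emph{positive volume} of priors if and only if the state space is that of a Euclidean Jordan algebra. Lastly, Bai~\cite{Bai24} constructed retrodiction supermaps for some families of prior channels and left the general case open. Theorem~\ref{thm:super} shows that no rule defined on all superchannels fixing a full-rank prior is both compositional and involutive.

The proofs rest on the channels that make a two-outcome measurement and prepare a state depending on the outcome. These can be recognized from the multiplication table of $S$, and they encode both the linear structure and the order structure of the system. Recovering linearity from rank-one operators is an old idea, going back to Eidelheit~\cite{Ei40} and to Jodeit and Lam~\cite{JL69}. We adapt it to semigroups that are not closed under scaling. Recovering the order is the new step. The last part of the proof of Theorem~\ref{thm:jordan} follows the unimodularity argument of Ono and Umekawa~\cite{OU26}.

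\section{Time reversal as an anti-automorphism}

A \emph{semigroup of channels} is any set of channels on one system that is closed under composition.

\begin{definition}
A map $\retro:S\to S$ on a semigroup of channels is \define{compositional} iff $\retro(\mF\circ\mE)=\retro(\mE)\circ\retro(\mF)$ for all $\mE,\mF\in S$. A \define{reversal} is a compositional bijection.
\end{definition}

This definition is the same in the Schr\"odinger and Heisenberg pictures. It does not mention a prior, but one appears by itself. The argument is a one-system version of that in~\cite{CGS17}.

\begin{proposition}
\label{prop:prior}
Let $S$ be a semigroup of affine maps of a convex set of states. Suppose that $S$ contains the constant map $\mD$ with value $\alpha$ and has a reversal $\retro$. Then $\retro(\mD)=\mD$, and every element of $S$ fixes $\alpha$.
\end{proposition}

\begin{proof}
We have $\mD\circ\mE=\mD$ for all $\mE\in S$. Since $\retro$ is onto, $\mF\circ\retro(\mD)=\retro(\mD)$ for all $\mF\in S$. Taking $\mF=\mD$ gives $\mD=\retro(\mD)$. Hence $\mF\circ\mD=\mD$ for all $\mF$.
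\end{proof}

Thus, the channels fixing $\alpha$ are not contained in any larger semigroup with a reversal. In finite dimensions, the hypothesis on $\mD$ holds for every closed semigroup containing one channel whose iterates drive all states to $\alpha$. From now on, we fix a prior.

\begin{definition}
A \define{system with a prior} is a pair $(M,\varphi)$, where $M$ is a von Neumann algebra and $\varphi$ is a faithful normal state. A \define{channel} $(M,\varphi)\to(N,\psi)$ is a normal unital completely positive (CP) map $\mE:M\to N$ with $\psi\circ\mE=\varphi$. These form a category $\Q$. The semigroup of channels from $(M,\varphi)$ to itself is denoted $\Ch(M,\varphi)$. A \define{symmetry} $(M,\varphi)\to(N,\psi)$ is a linear $*$-isomorphism or $*$-anti-isomorphism $\theta:M\to N$ with $\psi\circ\theta=\varphi$.
\end{definition}

Here we use the Heisenberg picture, so that $\mD(x)=\varphi(x)1$. The self-adjoint part of $M$ carries the real KMS inner product $\ip{\,\cdot\,}{\,\cdot\,}_\varphi$, which equals $\tr(\rho^{1/2}b\rho^{1/2}a)$ when $\varphi$ has density matrix $\rho$. The \define{Petz map} $\mE^\sharp$ of a channel $\mE$ is its adjoint for these inner products, and it is again a channel. Appendix~\ref{app:kms} lists the standard facts that we use.

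\begin{example}
\label{ex:twisted}
For every symmetry $\theta$ of $(M,\varphi)$, the \define{twisted Petz map}
\[
\retro^\theta(\mE):=\theta\circ\mE^\sharp\circ\theta^{-1}
\]
is a reversal of $\Ch(M,\varphi)$. The modular automorphisms $\theta=\sigma^\varphi_t$ give the rotated Petz maps. On a matrix algebra, $\theta$ can also be the transposition in an eigenbasis of the prior.
\end{example}

The smallest non-trivial system can be treated by hand.

\begin{example}
\label{ex:bit}
Let $M=\CC^2$ with prior $(t,1-t)$, where $0<t\le\frac12$. The channels are $\lambda\,\id+(1-\lambda)\mD$ with $-c\le\lambda\le1$, where $c=t/(1-t)$, and composition multiplies the parameters. A multiplicative bijection of $[-c,1]$ fixes $0$ and preserves the set $(0,1]$ of non-zero squares. It is monotone there, because the order of $(0,1]$ is given by divisibility. Hence it has the form $\lambda\mapsto\sgn(\lambda)|\lambda|^r$, with $r>0$ and $c^r=c$. For a biased bit, $r=1$, which is the Petz map. For the fair bit, every $r>0$ gives a reversal, and only $r=1$ is involutive.
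\end{example}

\section{The rigidity of binary channels}

We isolate the structure that is common to von Neumann algebras and convex state spaces. We allow a family of systems, because this costs nothing and is used in Corollary~\ref{cor:category}. Everywhere else, the family has one member.

\begin{definition}
A \define{gauged pair} consists of non-zero real vector spaces $V$ and $W$, a non-degenerate bilinear pairing $\ip{\,\cdot\,}{\,\cdot\,}:W\times V\to\R$, and positively homogeneous functions $p:V\to[0,\infty)$ and $q:W\to[0,\infty)$ that vanish only at $0$ and satisfy
\begin{equation}
\label{eq:balanced}
\sup_{a\ne0}\frac{p(a)}{p(-a)}=\sup_{b\ne0}\frac{q(b)}{q(-b)}\in[1,\infty].
\end{equation}
Let $(V_i,W_i)$ be a family of gauged pairs. For $a\in V_j$ and $b\in W_i$, the \define{elementary map} $a\otimes b:V_i\to V_j$ sends $x$ to $\ip{b}{x}a$. Set
\[
\nu(a,b):=\max\{p(a)q(-b),\;p(-a)q(b)\}.
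\]
An \define{admissible family} consists of sets $S(i,j)$ of linear maps $V_i\to V_j$, closed under composition, whose elements of rank at most one are exactly the maps $a\otimes b$ with $\nu(a,b)\le1$.
\end{definition}

In particular, all small multiples of an elementary map belong to an admissible family.

Given $(M,\varphi)$ with $M\ne\CC$, set
\[
V=W=\{a\in M:\ a=a^*,\ \varphi(a)=0\},\qquad p(a)=q(a)=\max\operatorname{spec}(a),
\]
and use the KMS inner product as the pairing. Faithfulness of $\varphi$ gives $p(a)>0$ for $a\ne0$, so this is a gauged pair. A channel is determined by its restriction to $V$, and we identify the two. In this way, $\mD$ becomes the zero map.

\begin{lemma}
\label{lem:binary}
The channels between any family of systems $(M_i,\varphi_i)$, with $M_i\neq\CC$, form an admissible family. Its elements of rank at most one are the \define{binary channels}, i.e., the channels of the form $x\mapsto\omega_1(x)e+\omega_2(x)(1-e)$, with states $\omega_1,\omega_2$ and $0\le e\le1$.
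\end{lemma}

\begin{proof}
A unital, $*$-preserving, prior-preserving map that has rank one on $V_i$ is of the form $\mE(x)=\varphi_i(x)1+f(x)a$. Here $0\ne a\in V_j$, and $f$ is a hermitian functional with $f(1)=0$. The spectrum of $a$ has endpoints $-p(-a)$ and $p(a)$. Hence $\mE$ is positive if and only if the functionals
\[
\omega_1:=\varphi_i+p(a)f\qquad\text{and}\qquad\omega_2:=\varphi_i-p(-a)f
\]
are positive. By fact (K1) of Appendix~\ref{app:kms}, this holds if and only if $f=\ip{b}{\,\cdot\,}_{\varphi_i}$ for some $b\in W_i$ with $1+p(a)b\ge0$ and $1-p(-a)b\ge0$. These two inequalities say that $\nu(a,b)\le1$. In that case, $\mE$ has the stated form with $e=(a+p(-a))/(p(a)+p(-a))$, so it is normal and CP. Conversely, a binary channel maps $V_i$ into $V_j\cap\operatorname{span}\{1,e\}$, which has dimension at most one.
\end{proof}

\begin{theorem}
\label{thm:rigid}
Let $S$ and $S'$ be admissible families on gauged pairs $(V_i,W_i)$ and $(V_i',W_i')$, with $\dim V_i\ge2$ for at least one $i$. Let $\Gamma:S(i,j)\to S'(i,j)$ be bijections such that $\Gamma(\mF\mE)=\Gamma(\mF)\Gamma(\mE)$ for all composable $\mE,\mF$. Then there are linear bijections $\theta_i:V_i\to V_i'$ and $\eta_i:W_i\to W_i'$ such that
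\begin{equation}
\label{eq:linear}
\Gamma(\mE)=\theta_j\,\mE\,\theta_i^{-1},\qquad \ip{\eta_ib}{\theta_ia}=\ip{b}{a},
\end{equation}
and
\begin{equation}
\label{eq:gauges}
p'\circ\theta_i=p,\qquad q'\circ\eta_i=q.
\end{equation}
\end{theorem}

We first obtain linearity. The indices on $\theta$ and $\eta$ will be omitted.

\begin{lemma}
\label{lem:linear}
Under the hypotheses of Theorem~\ref{thm:rigid}, there are linear bijections $\theta,\eta$ satisfying~\eqref{eq:linear} and $\nu'(\theta a,\eta b)=\nu(a,b)$ for all $a\in V_j$, $b\in W_i$, and all $i,j$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\Gamma$ and $\Gamma^{-1}$ preserve zero, rank one, and proportionality of rank-one maps.}
It suffices to describe these notions in terms of composition. An element $\mE\in S(i,j)$ is zero iff $A\mE=\mE$ for all $A\in S(j,j)$. It has rank at most one iff
\[
\mE A\mE B\mE=\mE B\mE A\mE\qquad\text{for all }A,B\in S(j,i).
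\]
Indeed, for $\mE=a\otimes b$, both sides equal $\ip{b}{Aa}\ip{b}{Ba}\mE$. If instead $\mE a_1$ and $\mE a_2$ are independent, choose $b$ with $\ip{b}{\mE a_1}=\ip{b}{\mE a_2}=\delta>0$, scaled so that $A=a_1\otimes b$ and $B=a_2\otimes b$ lie in $S$. The two sides then send $a_1$ to $\delta^2\mE a_1$ and $\delta^2\mE a_2$, respectively. Finally, two rank-one elements of $S(i,j)$ are proportional iff they have the same left annihilator in $S(j,j)$ and the same right annihilator in $S(i,i)$. This follows by testing against small elementary maps and using non-degeneracy.

\emph{Step 2: scalars.}
Let $\lambda\ne0$, and choose a rank-one $\mE$ with $\mE,\lambda\mE\in S$. By Step~1, $\Gamma(\lambda\mE)=\mu(\lambda)\Gamma(\mE)$ for some $\mu(\lambda)\ne0$. This number does not depend on $\mE$. Indeed, given another choice $\mF$, pick an elementary $A\in S$ with $\mE A\mF\ne0$, and apply $\Gamma$ to $(\lambda\mE)A\mF=\mE A(\lambda\mF)$. Put $\mu(0)=0$. Using sufficiently small $\mE$, we see that $\mu:\R\to\R$ is multiplicative with $\mu(1)=1$. The same construction for $\Gamma^{-1}$ gives an inverse of $\mu$.

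The formula $\Gamma(\lambda\mE):=\mu(\lambda)\Gamma(\mE)$ therefore extends $\Gamma$ to a bijection between the sets of all elementary maps. The extension is multiplicative on products whose factors are elementary or in $S$. An elementary map lies in $S$ iff its image lies in $S'$.

\emph{Step 3: the maps $\theta$ and $\eta$.}
Fix an index $0$ with $\dim V_0\ge2$, and choose $a_0\in V_0$ and $b_0\in W_0$ with $\ip{b_0}{a_0}=1$. Then $P=a_0\otimes b_0$ is idempotent, so $\Gamma(P)=a_0'\otimes b_0'$ with $\ip{b_0'}{a_0'}=1$. The elementary maps $A$ with $AP=A$ are the maps $a\otimes b_0$, and those with $PA=A$ are the maps $a_0\otimes b$. Hence
\[
\Gamma(a\otimes b_0)=\theta(a)\otimes b_0'\qquad\text{and}\qquad\Gamma(a_0\otimes b)=a_0'\otimes\eta(b)
\]
define bijections $\theta:V_i\to V_i'$ and $\eta:W_i\to W_i'$. Applying $\Gamma$ to the three products $(a\otimes b_0)(a_0\otimes b)$, $(a_0\otimes b)(a\otimes b_0)$, and $\mE(a\otimes b_0)$ gives
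\begin{equation}
\label{eq:three}
\Gamma(a\otimes b)=\theta(a)\otimes\eta(b),\qquad
\ip{\eta(b)}{\theta(a)}=\mu(\ip{b}{a}),\qquad
\Gamma(\mE)\theta(a)=\theta(\mE a).
\end{equation}

\emph{Step 4: additivity.}
Take independent $a_1,a_2\in V_0$. By the middle identity in~\eqref{eq:three}, every element of $W_0'$ that annihilates $\theta(a_1)$ and $\theta(a_2)$ also annihilates $\theta(a_1+a_2)$. Hence $\theta(a_1+a_2)=c_1\theta(a_1)+c_2\theta(a_2)$ for some real $c_1,c_2$. Given $s_1,s_2\in\R$, choose $b$ with $\ip{b}{a_k}=s_k$ and pair this equation with $\eta(b)$. The result is
\[
\mu(s_1+s_2)=c_1\mu(s_1)+c_2\mu(s_2).
\]
The cases $(s_1,s_2)=(1,0)$ and $(0,1)$ give $c_1=c_2=1$. So $\mu$ is a field automorphism of $\R$, and hence is the identity. By non-degeneracy, the middle identity in~\eqref{eq:three} now shows that $\theta$ and $\eta$ are linear. The last identity gives~\eqref{eq:linear}. The first shows that $\nu(a,b)\le1$ iff $\nu'(\theta a,\eta b)\le1$, and homogeneity gives $\nu'(\theta a,\eta b)=\nu(a,b)$.
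\end{proof}

It remains to separate the two gauges, which enter $\nu$ only through a maximum of products.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Take $\theta$ and $\eta$ from Lemma~\ref{lem:linear}. For non-zero $a$ and $b$, write
\[
p(\pm a)=e^{g(a)\pm r(a)},\quad q(\pm b)=e^{h(b)\pm s(b)},\quad
p'(\pm\theta a)=e^{g'(a)\pm r'(a)},\quad q'(\pm\eta b)=e^{h'(b)\pm s'(b)}.
\]
The functions $g,h,g',h'$ are even, and $r,s,r',s'$ are odd. The logarithm of $\nu(a,b)=\nu'(\theta a,\eta b)$ reads
\begin{equation}
\label{eq:log}
g(a)+h(b)+|r(a)-s(b)|=g'(a)+h'(b)+|r'(a)-s'(b)|.
\end{equation}
Subtract this from the same equation for $-b$, and use $|x+y|-|x-y|=2\sgn(xy)\min\{|x|,|y|\}$. We obtain
\begin{equation}
\label{eq:min}
\sgn\big(r(a)s(b)\big)\min\{|r(a)|,|s(b)|\}=\sgn\big(r'(a)s'(b)\big)\min\{|r'(a)|,|s'(b)|\}.
\end{equation}
By~\eqref{eq:balanced}, $\sup_{V_i}|r|=\sup_{W_i}|s|$ for each $i$. The same holds for $r'$ and $s'$, because $\theta$ and $\eta$ are onto. For $a\in V_i$, take absolute values in~\eqref{eq:min} and then the supremum over $b\in W_i$. This gives $|r'(a)|=|r(a)|$. Similarly, $|s'(b)|=|s(b)|$. Hence~\eqref{eq:min} implies $r'(a)s'(b)=r(a)s(b)$ for all $a\in V_j$, $b\in W_i$, and all $i,j$.

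If $r$ vanishes identically, then so do $s,r',s'$, and we put $\epsilon=1$. Otherwise, neither $r$ nor $s$ vanishes identically, and there is a single sign $\epsilon$ with $r'=\epsilon r$ and $s'=\epsilon s$. In both cases,~\eqref{eq:log} becomes $g'(a)-g(a)=h(b)-h'(b)$, so both sides equal a constant $\kappa$. Thus $p'(\epsilon\theta a)=e^\kappa p(a)$ and $q'(\epsilon\eta b)=e^{-\kappa}q(b)$. Replacing every $\theta$ by $\epsilon e^{-\kappa}\theta$ and every $\eta$ by $\epsilon e^{\kappa}\eta$ preserves~\eqref{eq:linear} and gives~\eqref{eq:gauges}.
\end{proof}

\section{Symmetries and reversals of quantum channels}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $(M,\varphi)$ and $(N,\psi)$ be von Neumann algebras with faithful normal states, with $\dim M\ge3$. Let $\Gamma:\Ch(M,\varphi)\to\Ch(N,\psi)$ be a bijection.
\begin{enumerate}[(a)]
\item If $\Gamma(\mF\circ\mE)=\Gamma(\mF)\circ\Gamma(\mE)$ for all $\mE,\mF$, then $\Gamma(\mE)=\theta\circ\mE\circ\theta^{-1}$ for a symmetry $\theta$.
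\item If $\Gamma(\mF\circ\mE)=\Gamma(\mE)\circ\Gamma(\mF)$ for all $\mE,\mF$, then $\Gamma(\mE)=\theta\circ\mE^\sharp\circ\theta^{-1}$ for a symmetry $\theta$.
\end{enumerate}
The symmetry $\theta:(M,\varphi)\to(N,\psi)$ is unique unless $(M,\varphi)$ is a qubit with its tracial state.
\end{theorem}

Theorem~\ref{thm:rigid} only sees positivity. Complete positivity enters through the following lemma.

\begin{lemma}
\label{lem:nopartial}
Let $\theta:M\to N$ be a unital order isomorphism such that $\theta\circ\mE\circ\theta^{-1}$ is CP for every $\mE\in\Ch(M,\varphi)$. Then $\theta$ is a $*$-isomorphism or a $*$-anti-isomorphism.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:partial}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We have $N\ne\CC$, since $\Ch(N,\psi)$ has more than one element. By Lemma~\ref{lem:binary} and Theorem~\ref{thm:rigid}, $\Gamma$ is conjugation by a linear bijection $\theta:V\to V'$ with $p'\circ\theta=p$. Extend it to a complex-linear map $M\to N$ with $\theta(1)=1$. Then $\psi\circ\theta=\varphi$. For $t\in\R$ and $a\in V$, the element $t1+a$ is positive iff $p(-a)\le t$. So $\theta$ is a unital order isomorphism, and it is a symmetry by Lemma~\ref{lem:nopartial}.

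(b) Apply (a) to the map $\mE\mapsto\Gamma(\mE^\sharp)$.

For uniqueness, let $\theta$ be a symmetry of $(M,\varphi)$ that commutes with all channels. It commutes with all elementary maps, so it is a scalar on $V$. It is isometric, so the scalar is $\pm1$. Suppose it is $-1$. Then $p(a)=p(-a)$ for all $a\in V$. Taking $a=e-\varphi(e)1$ shows that $\varphi(e)=\frac12$ for every projection $e\ne0,1$. Hence $1$ is not a sum of three non-zero projections. Since $\dim M\ge3$, it follows that $M=\matr_2(\CC)$ and that $\varphi$ is tracial.
\end{proof}

Combining this with Example~\ref{ex:bit} gives the following.

\begin{corollary}
\label{cor:reversal}
Unless $(M,\varphi)$ is the fair classical bit, the reversals of $\Ch(M,\varphi)$ are exactly the twisted Petz maps $\retro^\theta$. In particular, they are affine and continuous.
\end{corollary}

\begin{remark}
A channel satisfies detailed balance when it equals its own reverse, and many inequivalent quantum versions of this condition have been proposed. By Corollary~\ref{cor:reversal}, those that come from a reversal of $\Ch(M,\varphi)$, with $\dim M\geq 3$, all have the form $\mE^\sharp=\theta^{-1}\circ\mE\circ\theta$. For $\theta=\id$, this is KMS symmetry. For an involutive anti-automorphism $\theta$, it is standard detailed balance with a reversing operation, as in Fagnola and Umanit\`a~\cite{FU10}.
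\end{remark}

We next return to the setting of all systems. Let $\op:\Q\to\Q$ replace each algebra by its opposite, keeping the underlying states and linear maps.

\begin{corollary}
\label{cor:category}
Let $\mathbf{C}$ be a full subcategory of $\Q$ whose class of objects is closed under tensor products. Every fully faithful functor $F:\mathbf{C}\to\Q$ is naturally isomorphic to the inclusion or to its composite with $\op$. Consequently:
\begin{enumerate}[(a)]
\item The covariant and contravariant self-equivalences of $\Q$, modulo natural isomorphism, form the group $\mathbb{Z}_2\times\mathbb{Z}_2$ generated by $\op$ and the Petz map. The same holds for the subcategory of finite-dimensional algebras.
\item Every involutive contravariant functor $\Q\to\Q$ that is the identity on objects sends $\mE:(M,\varphi)\to(N,\psi)$ to $\theta_\varphi\circ\mE^\sharp\circ\theta_\psi^{-1}$, for some family of prior-preserving $*$-automorphisms $\theta_\varphi$.
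\end{enumerate}
\end{corollary}

\begin{proof}
An object is $\CC$ iff it has only one endomorphism, and there is exactly one channel to and from $\CC$. So we may ignore such objects. If any remain, then some have dimension at least four. As in the proof of Theorem~\ref{thm:main}, Theorem~\ref{thm:rigid} and Lemma~\ref{lem:nopartial} give symmetries $\theta_X:X\to F(X)$ with $F(\mE)=\theta_Y\circ\mE\circ\theta_X^{-1}$ for all $\mE:X\to Y$.

Let $X$ and $Y$ be non-commutative. The inclusion $\iota:X\to X\otimes Y$ and the slice map $\pi:X\otimes Y\to X$ are channels with $\pi\circ\iota=\id$. Hence $\theta_X=F(\pi)\circ\theta_{X\otimes Y}\circ\iota$. If $\theta_{X\otimes Y}$ is multiplicative, then $\theta_X$ is CP. It is therefore multiplicative, because transposition on $\matr_2(\CC)$ is not CP. Passing to opposite algebras gives the same implication for anti-multiplicative maps. So $\theta_X$ and $\theta_Y$ both have the type of $\theta_{X\otimes Y}$. On commutative algebras the two types agree, and the first claim follows.

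For (a) and (b), compose a contravariant functor with the Petz map to make it covariant. The functors $\op$ and $\sharp$ are commuting involutions. Moreover, $\op$ is not isomorphic to the identity, by the uniqueness in Theorem~\ref{thm:main} for $\matr_3(\CC)$. This proves (a). In (b), the anti-multiplicative case is impossible, because there is a factor with separable predual that has no anti-automorphism~\cite{Co75}.
\end{proof}

\section{Involutive reversals}

We now remove the twist, still without leaving the given system.

\begin{definition}
Let $S$ be a semigroup of prior-preserving channels that contains $\mD$. A map $\retro:S\to S$ is \define{involutive} iff $\retro\circ\retro=\id$. It is \define{proper} iff $\retro(\mE)\circ\mE=\mD$ implies $\mE=\mD$.
\end{definition}

For an involutive reversal, we may replace $\mE$ by $\retro(\mE)$. So properness is then equivalent to the same condition on $\mE\circ\retro(\mE)$, and it does not depend on the picture.

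\begin{theorem}
\label{thm:exact}
For every von Neumann algebra $M$ and every faithful normal state $\varphi$, the Petz map is the only compositional, involutive, and proper map from $\Ch(M,\varphi)$ to itself.
\end{theorem}

\begin{proof}
The Petz map has these properties because it is the adjoint for an inner product on $V$. Conversely, let $\retro$ have them. The case $M=\CC$ is trivial, and $M=\CC^2$ is Example~\ref{ex:bit}. Otherwise, $\retro=\retro^\theta$ by Theorem~\ref{thm:main}. By fact (K3), $\theta$ is orthogonal on $V$, so that $\retro(\retro(\mE))=\theta^2\mE\theta^{-2}$. Hence $\theta^2$ commutes with all elementary maps, and $\theta^2=\pm1$ on $V$.

Suppose that $\theta\ne\pm1$ on $V$. Then some non-zero $a\in V$ satisfies $\ip{\theta a}{a}_\varphi=0$. If $\theta^2=-1$, every $a$ does. If $\theta^2=1$, take the sum of two unit eigenvectors with eigenvalues $1$ and $-1$. For small $\delta>0$, the map $\mE=\delta\,a\otimes a$ is a channel different from $\mD$. But $\retro(\mE)=\delta\,\theta a\otimes\theta a$, so $\retro(\mE)\circ\mE$ vanishes on $V$. This contradicts properness. Hence $\theta=\pm1$ on $V$, and $\retro(\mE)=\mE^\sharp$.
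\end{proof}

For commutative $M$, this characterizes Bayesian inversion of stationary Markov operators on any one probability space.

\section{Reversals on convex state spaces}
\label{sec:convex}

We now turn from uniqueness to existence, and we switch to the Schr\"odinger picture. Let $K$ be a compact convex set of finite dimension $d\ge2$. Realize it as $K=\{x\in C:u(x)=1\}$, where $C$ is a closed cone in a space $L$ of dimension $d+1$ and $u\in L^*$. Let $C^*\subset L^*$ be the dual cone. A \emph{prior} is a point $\alpha$ in the relative interior of $K$.

\begin{definition}
Let $\Ch(K,\alpha)$ be the semigroup of all affine maps $K\to K$ that fix $\alpha$. Such a map is \define{binary} iff it has the form $x\mapsto e(x)\omega_1+(1-e(x))\omega_2$, with $\omega_1,\omega_2\in K$ and an affine function $e:K\to[0,1]$. A \define{dynamics} on $(K,\alpha)$ is a subsemigroup of $\Ch(K,\alpha)$ that contains all of its binary elements.
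\end{definition}

Thus, we assume that all two-outcome measurements and all preparations are allowed. The remaining channels may be restricted in any way, for example by complete positivity.

Put $V=\ker u$ and $W=\{f\in L^*:f(\alpha)=0\}$, and set
\[
p(v)=\inf\{t\ge0:t\alpha-v\in C\},\qquad q(f)=\max_Kf.
\]
With $K_0=K-\alpha$, the function $p$ is the Minkowski functional of $-K_0$, and $q$ is the support function of $K_0$. Both sides of~\eqref{eq:balanced} therefore equal the least $t$ with $K_0\subseteq-tK_0$, and we have a gauged pair. The map $x\mapsto\alpha+f(x)v$ preserves $K$ iff $\alpha+q(f)v$ and $\alpha-q(-f)v$ lie in $K$, i.e., iff $\nu(v,f)\le1$. As in Lemma~\ref{lem:binary}, these are exactly the binary maps. So every dynamics is admissible. We write $T$ for the transpose of a linear map.

\begin{proposition}
\label{prop:J}
Every reversal of a dynamics on $(K,\alpha)$ has the form $\retro(\mE)=J\mE^TJ^{-1}$, for a linear bijection $J:L^*\to L$ with
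\begin{equation}
\label{eq:J}
J(C^*)=C,\qquad Ju=J^Tu=\alpha.
\end{equation}
Conversely, every such $J$ defines a reversal of $\Ch(K,\alpha)$.
\end{proposition}

\begin{proof}
The transposes of the elements of a dynamics form an admissible semigroup on the gauged pair $(W,V)$, with gauges $(q,p)$. Apply Theorem~\ref{thm:rigid} to $\mE\mapsto\retro(\mE)^T$. It gives $\theta:V\to W$ and $\eta:W\to V$ with $\theta^{-1}=\eta^T$, $p\circ\eta=q$, and $\retro(\mE)^T=\theta\mE\theta^{-1}$. Thus $\retro(\mE)=\eta\mE^T\eta^{-1}$ on $V$. Extend $\eta$ to $J$ by $Ju=\alpha$. We have $tu+f\in C^*$ iff $q(-f)\le t$, and $t\alpha+v\in C$ iff $p(-v)\le t$. Hence $J(C^*)=C$. Also $u(Jf)=f(\alpha)$ for all $f\in L^*$, which says that $J^Tu=\alpha$.

Conversely, $\Ch(K,\alpha)$ consists of the linear maps with $\mE(C)\subseteq C$, $\mE\alpha=\alpha$, and $\mE^Tu=u$. By~\eqref{eq:J}, $\mE$ satisfies these three conditions iff $J\mE^TJ^{-1}$ does.
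\end{proof}

In the terminology of~\cite{BGW13}, $J$ is an isomorphism state with both marginals equal to the prior. Recall that $C$ is \emph{self-dual} iff it equals its dual cone with respect to some inner product on $L$.

\begin{theorem}
\label{thm:selfdual}
The following are equivalent.
\begin{enumerate}[I.]
\item For some prior $\alpha$, some dynamics on $(K,\alpha)$ has a proper involutive reversal.
\item The cone $C$ is self-dual.
\item For some prior $\alpha$, the semigroup $\Ch(K,\alpha)$ has a proper involutive reversal.
\end{enumerate}
\end{theorem}

\begin{proof}
(I$\Rightarrow$II) Take $J$ and $\eta$ as above, and define $B(f,g)=f(\eta g)$ on $W$. The map $\retro\circ\retro$ is conjugation by $\eta(\eta^T)^{-1}$, so this operator is a scalar and $\eta^T=\pm\eta$. For $\mE=v\otimes f\neq0$, the range of $\retro(\mE)$ on $V$ is spanned by $\eta f$. Properness therefore gives $B(f,f)\ne0$ for all $f\ne0$. Hence $B$ is symmetric and definite.

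If $B$ is positive, then $J$ is symmetric and positive definite, and $J(C^*)=C$ says that $C$ is self-dual. Suppose that $B$ is negative, and let $P=\{f\in W:u+f\in C^*\}$. Since $J(C^*)=C$ and $C$ is the dual of $C^*$,
\[
P=\{g\in W:\ 1+B(f,g)\ge0\text{ for all }f\in P\}.
\]
So $P$ is its own polar for the inner product $-B$. It follows that $P$ is contained in the unit ball, and then, by taking polars, that it equals the unit ball. Thus $C$ is the cone over a ball, which is self-dual.

(II$\Rightarrow$III) Choose a symmetric positive definite $J$ with $J(C^*)=C$, scaled so that $u(Ju)=1$. Then $\alpha=Ju$ is a prior, and~\eqref{eq:J} holds. The resulting reversal is the adjoint for an inner product on $V$, so it is proper and involutive.

(III$\Rightarrow$I) This is immediate.
\end{proof}

Self-dual cones are plentiful; the cone over a regular pentagon is one. The next result shows that, outside of Jordan algebras, time-reversal symmetry is destroyed by almost every perturbation of the prior.

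\begin{theorem}
\label{thm:jordan}
Let $\Sigma\subseteq K$ be the set of priors $\alpha$ such that some dynamics on $(K,\alpha)$ has a reversal. The following are equivalent.
\begin{enumerate}[I.]
\item The closure of $\Sigma$ has positive volume in $K$.
\item $K$ is affinely isomorphic to the state space of a Euclidean Jordan algebra.
\item For every prior $\alpha$, the semigroup $\Ch(K,\alpha)$ has a proper involutive reversal.
\end{enumerate}
\end{theorem}

No compatibility between the dynamics or the reversals at different priors is assumed. We use two known facts about the group $G$ of linear automorphisms of $C$. First, $G$ acts properly on the interior $\Omega$ of $C$. So its stabilizers are compact, and its orbits are closed submanifolds of $\Omega$. Second, if $G$ is transitive on $\Omega$ and unimodular, then $C$ is the cone of squares of a Euclidean Jordan algebra. This is Vinberg's criterion~\cite{Vi65,Be08} combined with the Koecher--Vinberg theorem~\cite{FK94}.

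\begin{proof}
(I$\Rightarrow$II) For each $\alpha\in\Sigma$, choose $J_\alpha$ as in~\eqref{eq:J}. Dualizing gives $J_\alpha^T(C^*)=C$ as well. Fix $\alpha\in\Sigma$. For $\beta\in\Sigma$, the three maps
\[
g=J_\beta J_\alpha^{-1},\qquad g'=J_\beta^TJ_\alpha^{-1},\qquad k=J_\alpha(J_\alpha^T)^{-1}
\]
belong to $G$, and they satisfy $g\alpha=g'\alpha=\beta$ and $k\alpha=\alpha$. In particular, the orbit $G\alpha$ contains $\Sigma$. This orbit is closed in $\Omega$ and invariant under positive scalars, so it has positive volume. Being a submanifold, it is then open, and hence equal to $\Omega$.

Let $\chi:G\to(0,\infty)$ be the modular character. It is trivial on compact subgroups, so $\bar\chi(h\alpha):=\chi(h)$ defines a real-analytic function on $\Omega$. This function is invariant under positive scalars, because they are central in $G$. The map $h\mapsto J_\alpha h^TJ_\alpha^{-1}$ is an anti-automorphism of $G$, so it inverts $\chi$. It sends $g$ to $kg'$. Since $k$ and $g^{-1}g'$ fix $\alpha$, we get
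\[
\chi(g)^{-1}=\chi(k)\chi(g')=\chi(g).
\]
Hence $\bar\chi(\beta)=1$ for all $\beta\in\Sigma$. So $\bar\chi=1$ on a subset of $\Omega$ of positive volume, and therefore everywhere. Thus $G$ is unimodular, and $C$ is the cone of a Euclidean Jordan algebra. Since $G$ is then also transitive on the interior of $C^*$, we may take $u$ to be the trace.

(II$\Rightarrow$III) Identify $L^*$ with $L$ by the trace form, so that $u$ is the unit. The quadratic representation $J$ of $\alpha^{1/2}$ is symmetric and positive definite, maps $C$ onto $C$, and sends $u$ to $\alpha$~\cite{FK94}. The reversal it defines is proper and involutive, as in Theorem~\ref{thm:selfdual}.

(III$\Rightarrow$I) This is immediate.
\end{proof}

Quantum theory itself contains convex state spaces without any reversal. Let $K_{m,n}$ be the set of trace-preserving CP maps $\matr_m(\CC)\to\matr_n(\CC)$. A prior on $K_{m,n}$ is a channel with full-rank Choi matrix. A \emph{superchannel} transforms channels by pre- and post-processing with a memory~\cite{CDP09}. We identify it with the affine map that it induces on $K_{m,n}$.

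\begin{theorem}
\label{thm:super}
Let $m,n\ge2$. For every prior $\alpha\in K_{m,n}$, the superchannels that fix $\alpha$ form a dynamics, and this dynamics has no reversal.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:super}, which also treats superchannels as combs, without the above identification.
\end{proof}

\section{Compositionality without bijectivity}

The constant map $\mE\mapsto\mD$ is compositional~\cite{PB23}. In finite dimensions, so is the map that inverts the reversible channels and sends all others to $\mD$. Both rules learn nothing from a noisy binary measurement. We show that, in finite dimensions, this is the only way in which a compositional rule can fail to be a reversal.

\begin{definition}
A map $\retro$ on a convex dynamics is \define{blind} iff $\retro(\lambda\mE+(1-\lambda)\mD)=\retro(\mD)$ for every binary $\mE$ and every $0\le\lambda<1$.
\end{definition}

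\begin{theorem}
\label{thm:blind}
Let $K$ have finite dimension $d\ge2$, and let $S$ be a closed convex dynamics on $(K,\alpha)$ that contains the identity. Every compositional map $\retro:S\to S$ is either blind or a reversal.
\end{theorem}

\begin{proof}
Choose a basis of $V$, so that $S\subset\matr_d(\R)$ and $\mD=0$. The set $S$ is compact and convex. It contains small multiples of $\pm e_{ij}$, so it is a neighborhood of $0$. Since $\retro(0)\retro(\mE)=\retro(\mE)\retro(0)=\retro(0)$, the map
\[
\pi(\mE):=\big(\retro(\mE)-\retro(0)\big)^T
\]
is multiplicative, with $\pi(0)=0$.

For $0<\lambda<1$, the matrix $c_\lambda:=\pi(\lambda1)$ commutes with $\pi(S)$. It is the $d$-th power of $c_{\lambda^{1/d}}$, so $\R^d$ is the direct sum of its range and its kernel. Given $\lambda$ and $\lambda'$, we have $c_{\lambda'}^k=c_\lambda c_{\lambda'^k/\lambda}$ for large $k$. Hence all $c_\lambda$ have the same range $U$ and the same kernel. Both subspaces are invariant under $\pi(S)$. For any $A\in\matr_d(\R)$, define
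\[
\tilde\pi(A):=(c_\lambda|_U)^{-1}\,\pi(\lambda A)|_U,\qquad\text{where }\lambda A\in S.
\]
This does not depend on $\lambda$, is multiplicative, and agrees with $\pi(\,\cdot\,)|_U$ on $S$.

Suppose that $\retro$ is not blind. Then $c_\lambda\pi(\mE)\ne0$ for some rank-one $\mE$, so $\tilde\pi(\mE)\ne0$. Since $\mE$ factors through each $e_{ij}$, the operators $\tilde\pi(e_{ij})$ form a non-zero system of $d\times d$ matrix units on $U$. Hence $U=\R^d$, and there is an invertible $g$ such that $\pi'=g^{-1}\tilde\pi(\,\cdot\,)g$ fixes every $e_{ij}$. Write $\pi'(te_{11})=\mu(t)e_{11}$. The identity $e_{1i}Ae_{j1}=A_{ij}e_{11}$ shows that $\pi'$ applies $\mu$ to each matrix entry. The function $\mu$ is multiplicative, with $\mu(1)=1$. It is additive because $(e_{11}+e_{12})(se_{11}+te_{21})=(s+t)e_{11}$. So $\mu$ is the identity of $\R$, and $\pi(\mE)=g\mE g^{-1}$.

In particular, $\retro(1)-\retro(0)=1$. Multiplying by $\retro(0)$ gives $\retro(0)=0$. Thus $\retro(\mE)=(g\mE g^{-1})^T$. This is a volume-preserving linear bijection of $\matr_d(\R)$ that maps the convex body $S$ into itself. It therefore maps $S$ onto itself.
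\end{proof}

Together with Theorems~\ref{thm:main} and~\ref{thm:super}, this has the following consequence.

\begin{corollary}
If $3\le\dim M<\infty$, then every compositional map from $\Ch(M,\varphi)$ to itself is either blind or a twisted Petz map. If $m,n\ge2$, then every compositional map on the superchannels fixing a prior in $K_{m,n}$ is blind.
\end{corollary}

\begin{remark}
Finite dimensionality is needed here. The hyperfinite $\mathrm{II}_1$ factor with its trace is isomorphic to its tensor square. Under such an isomorphism, $\mE\mapsto\mE^\sharp\otimes\id$ is compositional and injective, but not surjective.
\end{remark}

\section{A summary of reversals and their properties}

For an algebra of dimension at least three, the way in which prior-preserving channels compose determines the system, the prior, and the time reversal, up to a symmetry. Involutivity and properness then select the Petz map. Among finite-dimensional convex state spaces, a reversal with these two properties exists at some prior precisely for self-dual cones, and at every prior precisely for Jordan algebras.

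Table~\ref{tab:summary} compares the compositional rules that appeared above. The entries for the twisted Petz maps follow from the computations in the proof of Theorem~\ref{thm:exact}. For a small rotation $\theta$, we have $\ip{\theta a}{a}_\varphi>0$ for all $a\ne0$, which gives properness. The table shows that neither involutivity nor properness can be dropped from Theorem~\ref{thm:exact}.

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
 & Petz & rotated & transposed & discard & invert or discard\\
\hline
Compositional & \cmark & \cmark & \cmark & \cmark & \cmark\\
Bijective & \cmark & \cmark & \cmark & \xmark & \xmark\\
Involutive & \cmark & \xmark & \cmark & \xmark & \xmark\\
Proper & \cmark & \cmark & \xmark & \xmark & \xmark
\end{tabular}
\caption{Compositional rules on a matrix algebra with a non-tracial prior. The rotated Petz map is taken with a small non-zero parameter. The last two rules are blind.}
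\label{tab:summary}
\end{table}

Our method needs the binary channels, and these are far from the identity. It is natural to ask what remains if only continuous-time evolution is available.

\begin{question}
Let $S$ be the closed semigroup generated by the Lindblad evolutions on $\matr_n(\CC)$ that fix a faithful state. Is every reversal of $S$ a twisted Petz map?
\end{question}

\appendix

\section{The KMS inner product on von Neumann algebras}
\label{app:kms}

Represent $M$ on the GNS space of $\varphi$, with cyclic and separating vector $\xi$, modular conjugation $J_\varphi$, and modular operator $\Delta$. For self-adjoint $b\in M$ and any $x\in M$, set
\[
\ip{b}{x}_\varphi:=\ip{\xi}{xJ_\varphi bJ_\varphi\xi}.
\]
For self-adjoint $x$, this is real and equals $\ip{\Delta^{1/4}x\xi}{\Delta^{1/4}b\xi}$. It is therefore an inner product on the self-adjoint part of $M$. We use the following standard facts~\cite{AC82,Pe84}; a detailed account of the inner product and of (K2) is in~\cite{KP26}.

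\begin{enumerate}
\item[(K1)] The map $b\mapsto\ip{b}{\,\cdot\,}_\varphi$ is an order isomorphism from the self-adjoint part of $M$ onto the hermitian functionals $f$ with $-c\varphi\le f\le c\varphi$ for some $c$. It sends $1$ to $\varphi$. This is the commutant Radon--Nikodym theorem together with $J_\varphi MJ_\varphi=M'$.
\item[(K2)] For each channel $\mE:(M,\varphi)\to(N,\psi)$, there is a unique channel $\mE^\sharp:(N,\psi)\to(M,\varphi)$ with $\ip{\mE^\sharp(b)}{a}_\varphi=\ip{b}{\mE(a)}_\psi$.
\item[(K3)] Symmetries preserve the KMS inner product. For isomorphisms, this follows from uniqueness of the GNS representation. For anti-isomorphisms, note that $x\mapsto J_\varphi x^*J_\varphi$ represents the opposite algebra with the same vector and the same modular conjugation.
\end{enumerate}

\section{Partial transposes do not preserve channels}
\label{app:partial}

Here we prove Lemma~\ref{lem:nopartial}. By theorems of Kadison~\cite{Ka51,Ka52}, a unital order isomorphism $\theta$ of von Neumann algebras is a Jordan $*$-isomorphism, and there are central projections $z_1+z_2=1$ such that $\theta$ is multiplicative on $z_1M$ and anti-multiplicative on $z_2M$. If either summand is commutative, we are done. Suppose that neither is. Choose non-zero systems of $2\times2$ matrix units $e_{ij}\in z_1M$ and $f_{ij}\in z_2M$. Then $e'_{ij}=J_\varphi e_{ij}J_\varphi$ are matrix units in $z_1M'$. Define
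\[
\Phi(x)=\sum_{i,j}\omega_{ij}(x)f_{ij},\qquad
\omega_{ij}(x)=\ip{e'_{1i}\xi}{xe'_{1j}\xi}=\ip{\xi}{e'_{ij}x\xi}.
\]
This is a normal CP map with $\Phi(x)=z_2\Phi(z_1x)$.

Put $\varphi_k=\varphi(z_k\,\cdot\,)$, $h=\Phi(1)$, and $\omega=\varphi\circ\Phi$. The positive functional $\omega$ has the form $\ip{\xi}{y'\,\cdot\,\xi}$ with $y'\in z_1M'$, so it is dominated by a multiple of $\varphi_1$. For small $\delta>0$, the map
\[
\mE(x)=\delta\,\Phi(x)+\frac{\varphi_1(x)-\delta\omega(x)}{\varphi(z_1)}\,z_1
+\frac{\varphi_2(x)}{\varphi(z_2)}\left(z_2-\delta h+\frac{\delta\varphi(h)}{\varphi(z_1)}\,z_1\right)
\]
is therefore normal and CP. Using $\omega(1)=\varphi(h)$, one checks that $\mE(1)=1$ and $\varphi\circ\mE=\varphi$. So $\mE\in\Ch(M,\varphi)$, and $z_2\mE(z_1x)=\delta\Phi(x)$.

By hypothesis, $\theta\circ\mE\circ\theta^{-1}$ is CP. Since $\theta$ is multiplicative on $z_1M$, it follows that $\theta\circ\Phi$ is CP. Since $\theta$ is anti-multiplicative on $z_2M$, the elements $g_{ij}=\theta(f_{ji})$ are matrix units, and $\theta(\Phi(x))=\sum_{i,j}\omega_{ji}(x)g_{ij}$. Complete positivity now gives
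\[
0\le\sum_{i,j}\omega_{ji}(x_i^*x_j)=\sum_{i,j}\ip{x_i\xi}{e'_{ji}x_j\xi}\qquad\text{for all }x_1,x_2\in M.
\]
As $\xi$ is cyclic, $\sum_{i,j}\ip{v_i}{e'_{ji}v_j}\ge0$ for all vectors $v_1,v_2$. Take a unit vector $v$ in the range of $e'_{11}$, and set $v_1=e'_{21}v$ and $v_2=-v$. The sum is then $-2$, which is a contradiction.

\section{Superchannels have no reversal}
\label{app:super}

Here we prove Theorem~\ref{thm:super}. In terms of Choi matrices, $L$ is the space of hermitian operators on $\CC^m\otimes\CC^n$ whose partial trace over $\CC^n$ is a scalar, and $C$ consists of the positive elements of $L$. Since $L$ contains the identity, every element of $C^*$ extends to a positive functional on all hermitian operators. So it has the form $\tr(A\,\cdot\,)$ with $A\ge0$.

Let $e:K_{m,n}\to[0,1]$ be affine, and represent $e$ and $1-e$ by $A_1,A_2\ge0$. Then $A_1+A_2$ takes the value $1$ on every channel, so it equals $\sigma\otimes1$ for a density matrix $\sigma$. Thus $(A_1,A_2)$ is a quantum tester, which can be realized by one use of the channel on part of a probe state, followed by a measurement~\cite{CDP09}. Running this test and then applying one of two fixed channels is a superchannel. Hence the superchannels that fix $\alpha$ form a dynamics. It is closed and convex and contains the identity, so Theorem~\ref{thm:blind} also applies to it.

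By Proposition~\ref{prop:J}, it suffices to show that $C$ and $C^*$ are not linearly isomorphic. We compare the dimensions of their sets of extreme rays, which are semialgebraic. Every extreme ray of $C^*$ is represented by a rank-one projection $A$. So these rays form a set of dimension at most $2mn-2$.

For $C$, we use a standard count (cf.~\cite{IC18}). The tuples $(B_1,\dots,B_m)$ of $n\times m$ matrices with $\sum_iB_i^*B_i=1$ form a manifold of dimension $2m^2n-m^2$. By Choi's criterion~\cite{Ch75}, the channel with these Kraus operators is extreme whenever the products $B_i^*B_j$ are linearly independent. This condition is open, and it holds for $B_i=|1\rangle\langle i|$. Two tuples define the same channel only if they are related by an element of $U(m)$, which has dimension $m^2$. So the extreme rays of $C$ form a set of dimension at least $2m^2(n-1)$. Since
\[
2m^2(n-1)-(2mn-2)=2(m-1)\big(m(n-1)-1\big)>0,
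\]
the two cones are not isomorphic.

The conclusion also holds if superchannels are regarded as combs, i.e., as linear maps on all operators on $\CC^m\otimes\CC^n$. Each density matrix $\sigma$ then gives a different comb $\mD_\sigma(X)=\tr\big((\sigma\otimes1)X\big)\alpha$. These satisfy $\mE\circ\mD_\sigma=\mD_\sigma$ for every comb $\mE$ that fixes $\alpha$. A reversal would turn one of them into a comb $\mF$ with $\mF\circ\mE=\mF$ for all such $\mE$. Then $\mF=\mF\circ\mD_\sigma=\mD_\sigma$ for every $\sigma$, which is impossible for $m\ge2$.

\end{document}
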